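\documentclass[12pt,a4paper]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[sort&compress, square, numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hf}{\widehat{f}}
\DeclareMathOperator{\card}{card}

\begin{document}

\title{Removing Gaussian Noise along Unknown Level Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The oracle of the Optimal Weights Filter averages a noisy image along the level
lines of the true image. With an unrestricted search window, its mean square
error is $O(n^{-2/3})$ for every image with $n$ pixels and values in $[0,1]$.
We determine the cost of doing without this oracle when the level lines are
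regular and the grey level may jump across them. For a known noise level, we
construct a randomized filter whose errors average out along its own level
lines, in every window defined by a fixed number of polynomial inequalities of
fixed degree. It runs in polynomial time in fixed dimension and satisfies an
oracle inequality for every image. If each level set and its complement can
together be cut into $m$ windows, its risk is at most $Cm\ln^2n$ times the risk
bound of the oracle. With randomly jittered pixels and sufficiently rich
windows, it attains three minimax rates up to logarithmic factors:
$n^{-2s/(3s+1)}$ for plane images with uniformly piecewise $C^s$ level lines,
$s>1$; $n^{-4/7}$ for plane images of bounded total curvature; and
$n^{-\min\{4/(d+5),\,2/(d+1)\}}$ for bounded quasi-concave functions of
$d\geq2$ variables. Matching lower bounds are proved.
\end{abstract}

\medskip \noindent\textit{Keywords}: image denoising, optimal weights, oracle,
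level lines, total curvature, quasi-concave regression, calibration.

\section{Introduction}

Consider the model
\begin{equation}
Y(x)=f(x)+\varepsilon(x),\quad x\in\I, \label{model}
\end{equation}
where $\I$ is a set of $n$ pixels in $\Omega=(0,1]^d$, $d\geq2$, the measurable
function $f:\Omega\to[0,1]$ is unknown, and the $\varepsilon(x)$ are independent
centered Gaussian variables with known variance $\sigma^2>0$. The Non-Local
Means filter of Buades, Coll and Morel (2005 \citep{BCM}) estimates $f(x_0)$ by
a weighted average of the observations. Jin, Grama and Liu (2011 \citep{JGL})
asked which weights are best for the particular image being restored. Building
on Sacks and Ylvisaker (1978 \citep{SY}), they minimized a bound on the mean
square error and found weights proportional to $(a-|f(x)-f(x_0)|)^+$. They then
imitated this oracle by means of patch distances. For a sample-split version of
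their Optimal Weights Filter they proved, up to a logarithm, the usual rate on
H\"older classes, which is $n^{-1/2}$ for Lipschitz images in the plane.

The oracle itself does much better. Its weights depend on the grey level alone,
so it averages along the level lines of $f$. When it may search the whole image,
its error averaged over the pixels is $O(n^{-2/3})$ for \emph{every} $f$; see
(\ref{Rprop}) below. No estimator has this property, since an arbitrary image
cannot be estimated consistently. This leaves two problems. The first is to
find the images on which a computable filter can match the oracle. The second
is to find how much must be lost on other images.

We treat both problems through the geometry of the level lines, that is, through
the topographic map of Caselles, Coll and Morel (1999 \citep{CCM}). Continuity
of $f$ is not assumed, so edges, ramps and mixtures of the two at all scales are
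allowed. If the level sets are polygons with a bounded number of sides, or are
defined by a bounded number of polynomial inequalities of bounded degree, we
match the risk bound of the oracle within a factor $C\ln^2n$, image by image.
If the level lines of a plane image are uniformly piecewise $C^s$, $s>1$, and
the pixels are randomly jittered, the minimax rate is $n^{-2s/(3s+1)}$. As $s$
goes from $1$ to $\infty$, it goes from the Lipschitz rate $n^{-1/2}$ to the
oracle rate $n^{-2/3}$. The rate $n^{-4/7}$ of the case $s=2$ persists under a
mere bound on the total curvature of the level lines, the curvature term in the
energy of Masnou and Morel (1998 \citep{MM}). We also treat convex level sets
in every dimension. One polynomial time filter attains all these rates up to
logarithms. It needs upper bounds on $s$ and on the number of smooth pieces,
and no other information about the class.

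The main idea is to ask that the estimate $\hf$ be able to serve as its own
oracle: in every simple window, the residuals $Y-\hf$ should average out between
any two level lines of $\hf$. These are polynomially many conditions, and they
can all be met in one pass through the pixels. No regularity is imposed on $\hf$
and no curve is ever fitted. The geometry enters only in the proof, where each
true level set is written as a signed sum of windows.

Several parts of this picture have precedents. Minimax rates for images with
finitely many smooth edges are due to Korostelev and Tsybakov (1993
\citep{KT}); see also Donoho (1999 \citep{Do}). Non-local means and related
oracles were studied on such images by Arias-Castro, Salmon and Willett (2012
\citep{ASW}) and by Maleki, Narayan and Baraniuk (2012 \citep{MNB}). Our
exponents have appeared in other problems. Polonik (1995 \citep{Po}) obtained
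the corresponding upper bounds for the $L^1$ error of a density estimator
assembled from level sets. They also occur in Mammen and Tsybakov (1999
\citep{MT}) for a single set under a margin condition, and in Juditsky, Lepski
and Tsybakov (2009 \citep{JLT}) for composite functions in the supremum norm.
The procedures of \citep{Po,MT} optimize over a whole class of shapes, which is
known to be tractable in special cases, such as plane convex sets (Hartigan,
1987 \citep{Ha}). Quasi-convex least squares is computed by mixed-integer
optimization in Mukherjee, Patra, Johnson and Morita (2024 \citep{Mu}). For the
smaller class of convex functions, Kur and Putterman (2022 \citep{KP}) gave a
nearly minimax polynomial time estimator. We know of no earlier estimator of
this kind for quasi-concave functions in all dimensions or for images of bounded
total curvature.

The algorithm is borrowed from calibrated forecasting: see Foster and Vohra
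(1998 \citep{FV}), Vovk, Takemura and Shafer (2005 \citep{VTS}),
H\'ebert-Johnson et al.\ (2018 \citep{HJ}) and Gupta et al.\ (2022 \citep{Gu}).
Theorem \ref{ThSelf} is a Gaussian version of a guarantee found in Noarov et
al.\ (2023 \citep{No}). That calibration on many sets can imply accuracy is an
idea of Gopalan et al.\ (2022 \citep{Go}) and Globus-Harris et al.\ (2023
\citep{GH}), and the decomposition of the square error by levels is used by
Langford and Zadrozny (2005 \citep{LZ}). Our contribution is to show that
calibration on simple windows yields the risk bound of the optimal weights
oracle and nearly minimax rates on these geometric classes.

Section \ref{SecConstr} describes the filter. The main results are stated in
Section \ref{SecMain} and proved in Section \ref{SecProofs}.

We end this section with some notation. We assume $n\geq4$ and write
\[
\langle g,h\rangle_n=\frac1n\sum_{x\in\I}g(x)h(x),\qquad
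\|g\|_n^2=\langle g,g\rangle_n,\qquad |A|_n=\frac{\card(A\cap\I)}{n}.
\]
The Lebesgue measure of $A$ is $|A|$, the norm of $L^2(\Omega)$ is
$\|\cdot\|_2$, and $\triangle$ is the symmetric difference. The \emph{exact
grid} is $\{1/N,\dots,1\}^d$, with $n=N^d$. The design is called \emph{random}
if the pixel positions are observed, are independent of each other and of the
noise, and satisfy $\E|A|_n=|A|$ for all Borel sets $A\subset\Omega$. Examples
are the jittered grid, which has one uniform point in each of the $N^d$ cells,
and an i.i.d.\ uniform sample. The constants $c,C>0$ depend only on $d$,
$\sigma$, the integers $q,r$ below, and the parameters of the class under
consideration.

\section{\label{SecConstr}Construction of the estimator}

We first recall the oracle. For $g:\I\to[0,1]$, $t\in[0,1]$ and $V>0$, put
\begin{equation}
G_{g,V}(t)=\min_w\bigg\{\Big(\sum_{x\in\I}w(x)|g(x)-t|\Big)^2
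+V\sum_{x\in\I}w(x)^2\bigg\}, \label{defG}
\end{equation}
where $w\geq0$ and $\sum w(x)=1$. The oracle of \citep{JGL} estimates $f(x_0)$
by $\sum w(x)Y(x)$, where $w$ is the minimizer for $g=f$, $t=f(x_0)$ and
$V=\sigma^2$. Its mean square error is at most $G_{f,\sigma^2}(f(x_0))$. We have
taken the whole image as the search window, which gives the smallest bound. Set
\[
R^*(g,V)=\frac1n\sum_{x\in\I}G_{g,V}(g(x)).
\]
We call $R^*(f,\sigma^2)$ the \emph{risk bound of the oracle}. For every integer
$p\geq1$ and every $V'\geq V$,
\begin{equation}
\frac Vn\leq R^*(g,V)\leq\frac1{p^2}+\frac{pV}{n},\qquad
R^*(g,V')\leq\frac{V'}{V}R^*(g,V). \label{Rprop}
\end{equation}
For the upper bound, cut $[0,1]$ into $p$ equal intervals and use uniform
weights on the pixels whose values lie in the same interval as $g(x)$. In the
same way, $R^*(g,V)\leq JV/n$ if $g$ takes at most $J$ values.

Fix two integers $q,r\geq1$. A \emph{window} is a subset of $\Omega$ defined by
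at most $q$ polynomial inequalities, strict or not, of degree at most $r$. For
instance, triangles are windows when $d=2$ and $q\geq3$. A \emph{band} of an
estimate $\hf$ is a set
\begin{equation}
D=\{x\in T\cap\I:\ \hf(x)\in B\}, \label{band}
\end{equation}
where $T$ is a window and $B$ is an interval. The triangular weights built from
$\hf$ in the search window $T$ are mixtures of indicators of bands. We therefore
look for an estimate whose residuals are balanced on every band.

Let $\mathbf{G}=\{0,1/n,\dots,1\}$ be the grey scale. Let $\Lambda$ be the
finite set of triples $\lambda=(T,B,\eta)$, where $T$ is the trace of a window
on $\I$, $B$ is a non-empty set of consecutive points of $\mathbf{G}$, and
$\eta\in\{\pm2^{-j}:1\leq j\leq\lceil\log_2n\rceil\}$. Each triple carries a
weight $W_\lambda$, which grows when the residuals on its band have the sign of
$\eta$. The value at the next pixel is chosen so that these weights are in
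equilibrium.

\bigskip
\noindent\textbf{Algorithm:}\quad Self-Consistent Filter

\smallskip
Set $W_\lambda=1/\card\Lambda$ for all $\lambda\in\Lambda$.

For each $x\in\I$, in a fixed order:

\quad /\emph{compute the imbalance at each grey level $y\in\mathbf{G}$}

\quad\quad $A(y)=\sum_{\lambda=(T,B,\eta)}\eta\,W_\lambda\,\one\{x\in T,\ y\in B\}$

\quad /\emph{compute the filter at $x$}

\quad\quad if $A(0)\leq0$, set $\hf(x)=0$

\quad\quad else if $A(1)\geq0$, set $\hf(x)=1$

\quad\quad else let $y$ be the largest level with $A(y)>0$ and let $y'=y+1/n$;

\quad\quad\quad\quad set $\hf(x)=y'$ with probability
$\frac{A(y)}{A(y)-A(y')}$, and $\hf(x)=y$ otherwise

\quad /\emph{update the weights}

\quad\quad for all $\lambda=(T,B,\eta)$ with $x\in T$ and $\hf(x)\in B$,

\quad\quad\quad\quad multiply $W_\lambda$ by
$\exp\{\eta(Y(x)-\hf(x))-\eta^2(1+\sigma^2/2)\}$.
\bigskip

\begin{remark}\label{RemTime}
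Let $d_r=\binom{r+d}{d}$ be the dimension of the space of polynomials of degree
at most $r$. By Sauer's lemma, one inequality cuts out at most $(n+1)^{d_r}$
subsets of $\I$. They can be listed by linear programming in dimension $d_r$,
adding one pixel at a time. Hence $\card\Lambda\leq(n+1)^{qd_r+3}$, and for
fixed $d,q,r$ the filter uses $n^{O(1)}$ operations on real numbers. The
exponent is large, and we make no claim about practical speed.
\end{remark}

Throughout the paper we put
\begin{equation}
\ell=(qd_r+4)\ln(n+1),\qquad v=16(1+\sigma^2)\ell,\qquad \tau=\sqrt{v/n},
\label{deftau}
\end{equation}
so that $\tau^2$ is of order $(\ln n)/n$.

\begin{theorem}\label{ThSelf}
For every set of pixels $\I$ and every $f:\I\to[0,1]$, with probability at least
$1-3/n$, all bands $D$ of $\hf$ satisfy
\begin{equation}
|\langle f-\hf,\one_D\rangle_n|\leq\tau\,|D|_n^{1/2}. \label{self}
\end{equation}
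\end{theorem}

The proof is given in Section \ref{PrSelf}. Apart from $0\leq\hf\leq1$, this is
the only property of the filter that we use.

\section{\label{SecMain}Main results}

We need a measure of the complexity of a shape. A \emph{description of
$S\subset\Omega$ with $m$ cells} is an identity
\begin{equation}
\one_S=\one_{S_0}+\sum_{i}\varsigma_i\one_{T_i},\qquad\varsigma_i\in\{-1,1\},
\label{descr}
\end{equation}
where $S_0$ is a union of members of a partition of $\Omega$ into at most $m$
windows, and the \emph{corrections} $T_i$ are finitely or countably many
windows. Relative to a measure $\mu$, the identity and the partition are
required to hold only $\mu$-almost everywhere, and we ask that
$\sum\mu(T_i)<\infty$. The \emph{cost} of the description is
\begin{equation}
\tau\sqrt{m\,\mu(S\triangle S_0)}+\sum_i\min\big\{\tau\sqrt{\mu(T_i)},\,\mu(T_i)\big\}.
\label{cost}
\end{equation}
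Let $b_n(S,m)$ be the infimum of the costs for $\mu=|\cdot|_n$, and let $b(S,m)$
be the infimum for the Lebesgue measure.

The first result holds for any set of pixels, in particular for the exact grid.

\begin{theorem}\label{ThOracle}
Let $f:\I\to[0,1]$. On the event of Theorem \ref{ThSelf}, for all
$g:\I\to[0,1]$ and all measurable $m:[0,1]\to\{1,2,\dots\}$,
\begin{equation}
\begin{split}
\|\hf-f\|_n^2\leq\|g-f\|_n^2
&+C\min\Big\{\Big(\tau^2\!\int_0^1m(t)\,dt\Big)^{2/3},\
R^*(g,v\sup m)\ln n\Big\}\\
&+2\int_0^1b_n\big(\{g>t\},m(t)\big)\,dt.
\end{split}
\label{oracle}
\end{equation}
In particular, if every level set $\{f>t\}$ is a union of members of a partition
into at most $m$ windows, the partition depending on $t$, then
\begin{equation}
\E\|\hf-f\|_n^2\leq C\,m\,(\ln n)^2\,R^*(f,\sigma^2). \label{mimic}
\end{equation}
\end{theorem}

Thus the filter is comparable with the oracle working at a noise variance
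multiplied by $m\ln n$, up to the cost of the details of the level lines that
$m$ cells do not capture. The number $m$ is not an input of the algorithm.

We apply this to three classes $\F$ of images with values in $[0,1]$. Each has a
smoothness index $s$, and sets are identified up to Lebesgue null sets.

\begin{itemize}
\item[(A)] \emph{Piecewise smooth level sets.} Let $s\geq1$, $k\geq1$ and $L>0$.
Each set $\{f>t\}$ is the trace on $\Omega$ of a Boolean combination of at most
$k$ sets $\{y_d<\varphi(y_1,\dots,y_{d-1})\}$. Each of these has its own
orthonormal coordinates $y$ and its own function $\varphi$. The derivatives of
$\varphi$ of orders $0,\dots,r_0=\lceil s\rceil-1$ are bounded by $L$, and those
of order $r_0$ are H\"older with exponent $s-r_0$ and constant $L$.

\item[(B)] \emph{Convex level sets.} Each set $\{f>t\}$ is convex, that is, $f$
is quasi-concave. Here $s=2$.

\item[(C)] \emph{Bounded total curvature.} Here $d=2$, $s=2$ and $K_0\geq2\pi$.
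For almost every $t$, the set $\{f>t\}$ consists of the points enclosed by an
odd number of curves from a finite family of disjoint Jordan curves in
$[0,1]^2$. The sum of their total absolute curvatures, corners included, is at
most $K(t)$, where $K$ is measurable and $\int_0^1K(t)\,dt\leq K_0$.
\end{itemize}

By the coarea formula, a smooth image vanishing near the border belongs to (C)
when $\int|\nabla f|\,|\mathrm{div}(\nabla f/|\nabla f|)|\leq K_0$. The class
also contains images with edges and corners, and the number of level lines is
not bounded uniformly in $t$.

From now on we assume that the windows are rich enough:
\begin{equation}
q\geq2k+2d\ \text{ and }\ r\geq s-1\ \text{ for (A)};\qquad
q\geq d+1\ \text{ for (B) and (C)}. \label{rich}
\end{equation}
Put
\[
\alpha=\frac{d-1}{s},\qquad
\vartheta=\min\Big\{\frac2{3+\alpha},\frac1{1+\alpha}\Big\},\qquad
\psi_n=\begin{cases}(n^{-1}\ln n)^{\vartheta}&\text{if }\alpha\neq1,\\
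n^{-1/2}(\ln n)^{3/2}&\text{if }\alpha=1.\end{cases}
\]

\begin{theorem}\label{ThRate}
Let $\F$ be one of the classes (A), (B), (C), and assume (\ref{rich}).

(i) If the design is random, then for every measurable $f:\Omega\to[0,1]$,
\[
\E\|\hf-f\|_n^2\leq\inf_{g\in\F}\|g-f\|_2^2+C\psi_n .
\]

(ii) On the exact grid, if $f\in\F$ and
$|f(x)-f(y)|\leq L_0\|x-y\|_\infty^\beta$ for all $x,y\in\Omega$, then
$\E\|\hf-f\|_n^2\leq L_0^2n^{-2\beta/d}+C\psi_n$.
\end{theorem}

Part (ii) is the setting of \citep{JGL}. For $d=2$ and $\beta\geq2/3$, its first
term is negligible. Without continuity, some randomness in the design is needed,
as in \citep{KT}: a smooth edge can weave through a row of the exact plane grid
and give arbitrary binary values to $\sqrt n$ pixels.

The next theorem shows that the exponent $\vartheta$ cannot be improved. The
infimum is over all estimators.

\begin{theorem}\label{ThMinimax}
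Let $\F$ be one of the classes (A), (B), (C), and let the design be random. For
$n$ large enough,
\[
\inf_{\widetilde f}\sup_{f\in\F}\E\|\widetilde f-f\|_n^2\geq c\,n^{-\vartheta}.
\]
If $\alpha\neq1$, this minimax risk is also at most $Cn^{-\vartheta}$.
\end{theorem}

The upper bound without logarithm is obtained by an exhaustive search, not by
the filter $\hf$. For plane images, $\vartheta=2s/(3s+1)$, which is $4/7$ for
(B) and (C). For (B) in dimension $d\geq3$, $\vartheta=2/(d+1)$.

When $\alpha>1$, the whole family of level sets is no harder to recover than one
edge. When $\alpha<1$, which includes all plane images with $s>1$, the
difficulty depends on how the grey levels are distributed. The last theorem
shows that it is measured by the risk bound of the oracle.

\begin{theorem}\label{ThPrice}
Let $\F$ be the class (A) or (B) with $\alpha<1$, assume (\ref{rich}), and let
the design be random. For an integer $J$ with $2\leq J\leq n^{1/(3+\alpha)}$,
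put $\F_J=\{f\in\F:\E R^*(f,\sigma^2)\leq J\sigma^2/n\}$. Then
\[
c\Big(\frac{J^{1-\alpha}}{n}\Big)^{\frac1{1+\alpha}}
\leq\inf_{\widetilde f}\sup_{f\in\F_J}\E\|\widetilde f-f\|_n^2
\leq\sup_{f\in\F_J}\E\|\hf-f\|_n^2
\leq C\Big(\frac{J^{1-\alpha}}{n}\Big)^{\frac1{1+\alpha}}(\ln n)^2 .
\]
\end{theorem}

For $d=s=2$ the rate is $J^{1/3}n^{-2/3}$. It starts at the classical rate
$n^{-2/3}$ for a $C^2$ edge and reaches $n^{-4/7}$ when $J$ is of order
$n^{2/7}$. The filter follows this whole range without knowing $J$.

\section{\label{SecProofs}Proofs of the main results}

\subsection{\label{PrSelf}Proof of Theorem \ref{ThSelf}}

Let $W$ and $W'$ be the sums of the weights before and after the pixel $x$ is
processed. The value $\hf(x)$ is chosen before $Y(x)$ is read. Given the past
and $\hf(x)$, the updating factor therefore has mean $e^{z-\eta^2}$, where
$z=\eta(f(x)-\hf(x))$. Since $|z|\leq|\eta|\leq1/2$, this mean is at most
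$e^{z-z^2}\leq1+z$. Hence
\[
\E\big(W'\mid\text{past},\hf(x)\big)\leq W+A(\hf(x))\big(f(x)-\hf(x)\big).
\]
In the first two cases of the algorithm the last term is non-positive, because
$0\leq f\leq1$. In the third case $A(\hf(x))$ has mean zero given the past. The
last term then has the same conditional mean as $A(\hf(x))(y-\hf(x))$, which is
at most $W/(2n)$. So the final sum of the weights has mean at most
$(1+1/(2n))^n<2$, and it is at most $n$ with probability at least $1-2/n$.

Let $D$ be the band of $(T,B,\eta)\in\Lambda$ and let $p=\card D$. As
$\ln(n\card\Lambda)\leq\ell$, on this event we have, for all triples,
\begin{equation}
\eta\sum_{x\in D}\big(Y(x)-\hf(x)\big)\leq\eta^2(1+\sigma^2/2)\,p+\ell.
\label{e1}
\end{equation}
Whether $x\in D$ is decided before $\varepsilon(x)$ is revealed, so
$\exp\{-\eta\sum_D\varepsilon(x)-\eta^2\sigma^2p/2\}$ has mean $1$. By Markov's
inequality and a union bound, with probability at least $1-1/n$, all triples
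satisfy
\begin{equation}
-\eta\sum_{x\in D}\varepsilon(x)\leq\eta^2\sigma^2p/2+\ell. \label{e2}
\end{equation}
Add (\ref{e1}) and (\ref{e2}) and use both signs of $\eta$. With
$\nu=1+\sigma^2$, we get, for every admissible $\eta>0$,
\[
\Big|\sum_{x\in D}\big(f(x)-\hf(x)\big)\Big|\leq\eta\nu p+2\ell/\eta.
\]
We must bound the left-hand side by $\sqrt{vp}$. If $p\leq v$, this follows from
$|f-\hf|\leq1$. If $p>v$, then $\nu<n$ and $\eta_*=\sqrt{2\ell/(\nu p)}$ lies in
$[1/n,1/2]$. An admissible $\eta\in[\eta_*,2\eta_*]$ then gives the bound
$\frac52\sqrt{2\ell\nu p}\leq\sqrt{vp}$. This proves (\ref{self}).

\subsection{Proof of Theorem \ref{ThOracle}}

We begin with a property of the optimal weights. It turns an integral over the
grey levels into a sum over the pixels.

\begin{lemma}\label{LemLevels}
Let $g:\I\to[0,1]$, $V\geq1$ and $\gamma(t)=G_{g,V}(t)^{1/2}$. Then
\[
\frac Vn\int_0^1\frac{dt}{\gamma(t)}\leq C\,R^*(g,V)\ln n .
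\]
\end{lemma}

\begin{proof}
Note that $\gamma\geq\sqrt{V/n}\geq n^{-1/2}$. Let
$B_t=\{t'\in[0,1]:|t'-t|\leq2\gamma(t)\}$, and call $t$ \emph{stable} if
$\gamma\geq\gamma(t)/2$ on $B_t$. If $t$ is not stable, move to a point of $B_t$
where $\gamma$ is less than half as large, and repeat. Since $\gamma$ is bounded
below, we reach a stable point $t^*$ with $\gamma(t^*)\leq\gamma(t)$ and
$|t-t^*|\leq4\gamma(t)$.

Let $w$ be the minimizer in (\ref{defG}). As $\sum w(x)|g(x)-t|\leq\gamma(t)$,
the pixels with $g(x)\in B_t$ carry weight at least $1/2$. By the
Cauchy--Schwarz inequality, their number is at least
$1/(4\sum w(x)^2)\geq V/(4\gamma(t)^2)$. For a stable $t$ it follows that
\begin{equation}
\sum_{x:\,g(x)\in B_t}G_{g,V}(g(x))\geq V/16. \label{mass}
\end{equation}

Go through the stable points in increasing order of
$\lfloor\log_2\gamma\rfloor$. At each value, add a maximal family of points whose
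intervals $B_t$ are disjoint from each other and from those already chosen. We
obtain points $t_1,\dots,t_p$, and $p\leq16nR^*(g,V)/V$ by (\ref{mass}). For
each stable $t^*$, the interval $B_{t^*}$ meets some $B_{t_j}$ with
$\gamma(t_j)\leq2\gamma(t^*)$, so that $|t^*-t_j|\leq6\gamma(t^*)$. Hence every
$t$ is within $10\gamma(t)$ of some $t_j$, and
\[
\int_0^1\frac{dt}{\gamma(t)}\leq\sum_{j=1}^p\int_0^1
\min\Big\{\sqrt n,\frac{10}{|t-t_j|}\Big\}\,dt\leq Cp\ln n .
\]
The lemma follows.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{ThOracle}.} Put $e=f-\hf$,
$h_t=\one_{\{g>t\}}-\one_{\{\hf>t\}}$ and $\Delta_t=\{x\in\I:h_t(x)\neq0\}$. At
each pixel,
\[
g-\hf=\int_0^1h_t\,dt,\qquad (g-\hf)^2=2\int_0^1|g-t|\,\one_{\Delta_t}\,dt.
\]
Since $(f-\hf)^2-(f-g)^2=2e(g-\hf)-(g-\hf)^2$, we obtain
\begin{equation}
\|\hf-f\|_n^2-\|g-f\|_n^2=2\int_0^1
\Big(\langle e,h_t\rangle_n-\langle|g-t|,\one_{\Delta_t}\rangle_n\Big)dt.
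\label{layer}
\end{equation}

Fix $t$, and take a description (\ref{descr}) of $S=\{g>t\}$ with $m=m(t)$
cells. On a cell $T\subset S_0$, the function $\one_{S_0}-\one_{\{\hf>t\}}$ is
the indicator of the band $T\cap\{\hf\leq t\}$. On any other cell it is minus
the indicator of the band $T\cap\{\hf>t\}$. These bands form a partition of
$S_0\triangle\{\hf>t\}$. By (\ref{self}) and the Cauchy--Schwarz inequality,
\[
\langle e,\one_{S_0}-\one_{\{\hf>t\}}\rangle_n
\leq\tau\sqrt{m\,|S_0\triangle\{\hf>t\}|_n}
\leq\tau\sqrt{m|\Delta_t|_n}+\tau\sqrt{m|S\triangle S_0|_n}.
\]
Each correction is itself a band, and $|e|\leq1$, so
$|\langle e,\one_{T_i}\rangle_n|\leq\min\{\tau|T_i|_n^{1/2},|T_i|_n\}$. Taking
the infimum over descriptions gives
$\langle e,h_t\rangle_n\leq\tau\sqrt{m|\Delta_t|_n}+b_n(S,m)$. By (\ref{layer}),
it remains to bound $n^{-1}\int_0^1H_t\,dt$, where
\[
H_t=\sqrt{v\,m(t)\,p_t}-\sum_{x\in\Delta_t}|g(x)-t|,\qquad p_t=\card\Delta_t .
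\]

For any $a>0$ we have $\sqrt{vm(t)p_t}\leq vm(t)/(4a)+ap_t$, so that
\[
H_t\leq\frac{v\,m(t)}{4a}+\sum_{x\in\I}\big(a-|g(x)-t|\big)^+ .
\]
The triangular kernel has integral $a^2$ in $t$. With $\overline m=\int_0^1m$,
we get $n^{-1}\int H_t\,dt\leq\tau^2\overline m/(4a)+a^2$. The choice
$a=(\tau^2\overline m)^{1/3}$ gives the first term of the minimum in
(\ref{oracle}).

Next let $V=v\sup m$ be finite. If $H_t>0$, the uniform weights on $\Delta_t$ in
(\ref{defG}) show that $G_{g,V}(t)\leq2V/p_t$. Hence, in all cases,
$H_t\leq\sqrt2\,V/G_{g,V}(t)^{1/2}$. Lemma \ref{LemLevels} gives the second term
of the minimum, and (\ref{oracle}) is proved.

For (\ref{mimic}), take $g=f$ and $m(t)=m$. The costs vanish, and
$R^*(f,vm)\leq(vm/\sigma^2)R^*(f,\sigma^2)$ by (\ref{Rprop}). The exceptional
event contributes at most $3/n\leq3R^*(f,\sigma^2)/\sigma^2$.

\subsection{Proof of Theorem \ref{ThRate}}

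For $g\in\F$, put $\kappa(t)=1$ in the classes (A) and (B), and
$\kappa(t)=1+\lceil K(t)\rceil$ in the class (C). In all cases
$\int_0^1\kappa\leq C$.

\begin{lemma}\label{LemShapes}
Assume (\ref{rich}). Let $g\in\F$ and let $j_0\geq0$ be an integer, with $j_0=0$
if $\alpha\geq1$. For almost every $t$, the set $S=\{g>t\}$ has a description
for the Lebesgue measure with at most $C\kappa(t)2^{j_0(d-1)}$ cells. Its
corrections are divided into generations $j\geq j_0$, and generation $j$ has at
most $C\kappa(t)2^{j(d-1)}$ windows, whose volumes sum to at most
$C\kappa(t)2^{-js}$.
\end{lemma}

\begin{proof}
\emph{Class (A).} Call a dyadic cube of side $2^{-j}$ \emph{active} if its
closure meets one of the $k$ graphs. The graphs are Lipschitz, so there are at
most $C2^{j(d-1)}$ active cubes. In each of them, replace every graph that meets
the closure by its Taylor polynomial of degree $r_0$ at a point of the
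intersection. This defines a set $S^{(j)}$, which agrees with $S$ on the
inactive cubes and differs from it by a volume at most $C2^{-j(d-1+s)}$ in each
active cube. Thus $|S^{(j)}\triangle S|\leq C2^{-js}$.

The function $\one_{S^{(j+1)}}-\one_{S^{(j)}}$ vanishes outside the active cubes
of side $2^{-j}$. On each child of such a cube, it is constant on each of at
most $4^k$ sets defined by $2k+2d$ inequalities, and these sets are windows.
Those on which it is non-zero form generation $j$. Take $S_0=S^{(j_0)}$. The
cells are the maximal inactive dyadic cubes of side at least $2^{-j_0}$,
together with the pieces into which the polynomial graphs cut the active cubes
of side $2^{-j_0}$. Their number is at most
$C\sum_{j\leq j_0}2^{j(d-1)}\leq C2^{j_0(d-1)}$.

\smallskip
\emph{Class (C), and class (B) with $d=2$.} The total curvature of a curve is
the supremum of the sums of the exterior angles of inscribed polygons; see
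\citep{Su} for the following elementary facts. It is at least $2\pi$ for a
closed curve and equals $2\pi$ for a closed convex one, so it is enough to treat
(C). An arc of total curvature $\theta$ can be cut into at most $1+\theta$
pieces of total curvature at most $1$. The length of such a piece is at most $C$
times the distance between its ends. In particular, writing $\kappa=\kappa(t)$,
the curves bounding $S$ have total length at most $C\kappa$. Orient them so that
the sum of their winding numbers is $\one_S$.

Let $l=2^{-j_0}$. By averaging over translations, we find a square grid of mesh
$l$ which the curves meet at $p\leq C\kappa/l$ points, all transversal crossings
and none of them nodes. These points cut the curves into arcs, each contained in
one square. A curve that misses the grid is counted as an arc with equal ends.
Replace each arc by its chord, and let $\omega$ be the sum of the winding
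numbers of the resulting polygons. Then
\begin{equation}
\one_S-\omega=\sum_\Gamma\omega_\Gamma\quad\text{almost everywhere},
\label{wind}
\end{equation}
where $\omega_\Gamma$ is the winding number of the arc $\Gamma$ closed by its
chord. It vanishes outside the square containing $\Gamma$.

The arcs in one square are disjoint. Their ends therefore do not interlace on
its boundary, and the chords do not cross. So the union of the chords is a plane
straight-line graph on $p$ vertices. With the corners of $[0,1]^2$ added, it
extends to a triangulation with at most $2(p+4)$ triangles, on each of which
$\omega$ is constant. These triangles are our cells.

We check that $\omega\in\{0,1\}$. Let $z$ be an interior point of a square $Q$
lying on no chord. Project the chords of $Q$ from $z$ onto $\partial Q$. The
shadows are closed arcs, seen from $z$ under angles less than $\pi$, with
distinct and non-interlacing ends. Any two are nested or disjoint, so they miss
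some point $y\in\partial Q$. The function $\omega$ is constant on the segment
$[z,y)$. Near $y$, all the $\omega_\Gamma$ with $\Gamma\subset Q$ vanish. Hence,
near $y$ in the interior of $Q$, $\omega$ equals the sum of the winding numbers
of the original curves, which is $0$ or $1$. We take $S_0=\{\omega=1\}$.

It remains to expand (\ref{wind}). Cut each arc into pieces of total curvature
at most $1$. There are at most $C\kappa/l$ pieces, each of length at most $Cl$.
Each $\omega_\Gamma$ is the sum of the functions $\omega_{\Gamma'}$ of its pieces
$\Gamma'$ and of a signed fan of triangles. The fans contain at most $\kappa$
triangles in all, each of area at most $l^2$, and we put them in generation
$j_0$. Now bisect each piece repeatedly by arc length, as in Archimedes'
quadrature of the parabola. Bisecting a sub-arc of length $l'$ and total
curvature $\theta'$ produces one signed triangle, of area at most
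$l'^2\theta'/8$. So step $i\geq0$ produces at most $C2^i\kappa/l$ triangles,
whose areas sum to at most $C4^{-i}l^2\kappa$. They go in generation $j_0+i$.
The inscribed polygons converge uniformly to the pieces, so the winding numbers
converge almost everywhere, and (\ref{descr}) holds.

\smallskip
\emph{Class (B) with $d\geq3$.} Here $\alpha\geq1$ and $j_0=0$. We take the
single cell $\Omega$ and $S_0=\varnothing$. We may suppose that $S$ is closed
with non-empty interior. Following Dudley \citep{Du}, let $\pi$ be the nearest
point map from the boundary $\Sigma$ of $[-1,2]^d$ to $S$. It is $1$-Lipschitz.
The vector $u(y)=y-\pi(y)$ is an outer normal to $S$ at $\pi(y)$, of length at
least $1$, and
\[
0\leq u(y)\cdot(\pi(y)-\pi(y'))\leq(u(y)-u(y'))\cdot(\pi(y)-\pi(y'))
\leq|y-y'|^2 .
\]
So $\pi$ maps a set of diameter $\delta$ into a cylinder of radius $\delta$ and
height $\delta^2$, whose volume is $C\delta^{d+1}$.

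Take nested triangulations $\Sigma_j$ of $\Sigma$ with at most $C2^{j(d-1)}$
simplices of diameter at most $C2^{-j}$. Let $\pi_j$ be the piecewise affine
interpolant of $\pi$ on $\Sigma_j$, and let $\omega_j$ be its winding number.
By coning from a point of $S$, we write $\omega_0$ as a signed sum of the
indicators of at most $C$ simplices. Both $\pi_j$ and $\pi_{j+1}$ are affine on
the simplices of $\Sigma_{j+1}$. The standard triangulation of the prisms over
these simplices gives a piecewise affine homotopy between the two maps. It
expresses $\omega_{j+1}-\omega_j$ as a signed sum of the indicators of at most
$C2^{j(d-1)}$ simplices. Each lies in the convex hull of the image under $\pi$
of a simplex of $\Sigma_j$, and so has volume at most $C2^{-j(d+1)}$. These
simplices form generation $j$, and those of $\omega_0$ are added to generation
$0$.

Finally, the winding number of $\pi$ is $0$ outside $S$. It is $1$ in the
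interior of $S$, which the segments $[y,\pi(y)]$ avoid. Since $\pi_j\to\pi$
uniformly, $\omega_j\to\one_S$ almost everywhere.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{ThRate}.} We may assume $\tau\leq1/2$.
Fix $g\in\F$, and put $M=2^{j_0(d-1)}$ and $m(t)=\lceil C\kappa(t)M\rceil$. We
apply Lemma \ref{LemShapes}, the bound $|S\triangle S_0|\leq\sum|T_i|$, and the
Cauchy--Schwarz inequality in each generation. This gives
\[
b(\{g>t\},m(t))\leq C\kappa(t)\Big(\tau2^{j_0(d-1-s)/2}
+\sum_{j\geq j_0}\min\big\{\tau2^{j(d-1-s)/2},2^{-js}\big\}\Big).
\]
Summing the series and integrating, we find
\begin{equation}
\int_0^1b(\{g>t\},m(t))\,dt\leq
\begin{cases}
C\tau M^{-(1-\alpha)/(2\alpha)}&\text{if }\alpha<1,\\
C\tau\ln(1/\tau)&\text{if }\alpha=1,\\
C\tau^{2/(1+\alpha)}&\text{if }\alpha>1.
\end{cases}
\label{bint}
\end{equation}

Under a random design, a description for the Lebesgue measure is almost surely a
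description for $|\cdot|_n$. The cost (\ref{cost}) is concave in $\mu$, so
Jensen's inequality gives
\begin{equation}
\E\,b_n(S,m)\leq b(S,m). \label{jensen}
\end{equation}
Also $\E\|g-f\|_n^2=\|g-f\|_2^2$. By Theorem \ref{ThOracle}, applied
conditionally on the design,
\[
\E\|\hf-f\|_n^2\leq\|g-f\|_2^2+C(M\tau^2)^{2/3}
+2\int_0^1b(\{g>t\},m(t))\,dt+\frac3n .
\]
If $\alpha<1$, choose $j_0$ so that $M$ is of order
$\tau^{-2\alpha/(3+\alpha)}$. Both middle terms are then at most
$C\tau^{4/(3+\alpha)}$. If $\alpha\geq1$, then $M=1$ and the bound in
(\ref{bint}) dominates. This proves (i).

For (ii), apply (\ref{oracle}) to $g_\xi(x)=f(x-\xi)$, where
$\xi\in[0,1/N)^d$. We have $\|g_\xi-f\|_n^2\leq L_0^2n^{-2\beta/d}$. The trace
on $\I$ of a window translated by $\xi$ is again the trace of a window. For
$A\subset\Omega$, the average of $|A+\xi|_n$ over $\xi$ is $|A|$. So averaging
over $\xi$ replaces (\ref{jensen}), and we conclude as before.

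\subsection{Proof of Theorem \ref{ThMinimax}}

One construction gives all our lower bounds.

\begin{lemma}\label{LemLower}
Let the design be random and let $J$ be an integer with
$2\leq J\leq n^{1/(3+\alpha)}$. The minimax risk over the images of $\F$ with at
most $J$ grey levels is at least $c(J^{1-\alpha}/n)^{1/(1+\alpha)}$.
\end{lemma}

\begin{proof}
Put $l=c_0(J^2/n)^{1/(d-1+s)}$, where $c_0$ is a small constant. The condition
on $J$ gives $l^s\leq c_0^s/J$. We choose nested sets
$S_1\supset\dots\supset S_{J-1}$, and in each of them at least $cl^{-(d-1)}$
disjoint \emph{dents}.

For (A), let $S_i=\{x_d<(2-i/J)\min(L,1)/4\}$. A dent is the region swept when
the boundary is lowered by $c_1l^s\chi((\cdot-z)/l)$. Here $\chi\geq0$ is a fixed
smooth bump supported in the open unit cube, $z$ runs over a grid of mesh $l$,
and $c_1$ is small. For (B) and (C), let $S_i$ be the ball of radius $(2-i/J)/4$
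about the center of $\Omega$. The dents are disjoint caps of height $l^2$.

If $c_0$ is small enough, the dents of $S_i$ miss $S_{i+1}$. Each dent has
volume of order $l^{d-1+s}$, that is, of order $J^2/n$. Remove each dent
independently with probability $1/2$, call the resulting sets $S_i'$, and put
$f=J^{-1}\sum_i\one_{S_i'}$. The sets $S_i'$ are nested, so $f\in\F$, and $f$
has at most $J$ grey levels.

Consider a dent containing $p$ pixels. Given the design and the state of all the
other dents, the two possible mean vectors on it are at distance $\sqrt p/J$.
For any estimator, the expected sum of the square errors on this dent is
therefore at least
\[
\frac{p}{4J^2}\,\Phi\Big(-\frac{\sqrt p}{2\sigma J}\Big),
\]
where $\Phi$ is the standard normal distribution function. The mean
$\overline p=\E p$ is of order $J^2$. By the independence of the pixels,
$\E p^2\leq\overline p(1+\overline p)$, so that
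$\E\big(p\,\one\{p\leq2(1+\overline p)\}\big)\geq\overline p/2$. Thus each dent
contributes at least a constant. The Bayes risk is at least $cJl^{-(d-1)}/n$,
which is the stated bound.
\end{proof}

For the upper bound we estimate the metric entropy of $\F$.

\begin{lemma}\label{LemEntropy}
Let $\alpha\neq1$ and $0<\epsilon<1/2$. There is a finite set $\mathcal N$ of
functions such that every $f\in\F$ is within $C\epsilon$ of $\mathcal N$ in
$L^2$, and $\ln\card\mathcal N\leq C\epsilon^{-\max(1+\alpha,2\alpha)}$.
\end{lemma}

\begin{proof}
We first claim that, for an integer $\kappa$ and $0<\delta\leq1$, the admissible
level sets with $\kappa(t)=\kappa$ can be approximated, within volume
$C\kappa\delta$, from a list of at most $\exp(C\kappa\delta^{-\alpha})$ sets.

For (A), the functions $\varphi$, restricted to a bounded set, have
$\delta$-entropy at most $C\delta^{-(d-1)/s}$ in the supremum norm \citep{KoT}.
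We add a $\delta$-net of the orthogonal group and the choice of the Boolean
formula. For (B), the convex subsets of the cube have $\delta$-entropy at most
$C\delta^{-(d-1)/2}$ in the Hausdorff distance \citep{Br,Du}.

For (C), take a Jordan curve whose total curvature, rounded up, is $\kappa'$, and
parametrize it on $[0,1]$ at constant speed. The speed is at most $C\kappa'$,
and the velocity has variation at most $C\kappa'^2$. Each coordinate is thus a
difference of two convex functions, which are bounded and Lipschitz with
constant $C\kappa'^2$. Such functions have $\delta$-entropy at most
$C\kappa'\delta^{-1/2}$ in the supremum norm \citep{Br}. Two such curves at
uniform distance at most $\delta$ enclose the same points outside the
$\delta$-neighborhood of one of them, which has area at most $C\kappa'\delta$.
The integers $\kappa'$ of the curves bounding a level set sum to at most
$2\kappa$, which leaves at most $4^\kappa$ choices for their sequence. The claim
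follows.

Now fix $f\in\F$. Starting from $[0,1]$, split each interval $B$ of length
$|B|>\epsilon$ at an admissible level $t_B$ in its middle third, chosen so that
$\kappa(t_B)\leq3|B|^{-1}\int_B\kappa$. We obtain a binary tree with at most
$3/\epsilon$ leaves. The successive questions ``is $f(x)>t_B$?'' lead to a leaf
containing $f(x)$. Say that a split interval $B$ has size $a=2^{-i}$ if
$a/2<|B|\leq a$; thus $\epsilon<a\leq1$. Almost every level lies in at most two
intervals of a given size, so
\[
\sum_{B\text{ of size }a}\kappa(t_B)\leq C/a .
\]

For $B$ of size $a$, replace $\{f>t_B\}$ by its approximation from the list with
$\delta=\delta_a$. Let $g(x)$ be a multiple of $\epsilon$ nearest to the
midpoint of the leaf reached with the new answers. If the first wrong answer
occurs at $B$, then $|g(x)-f(x)|\leq2|B|$. If no answer is wrong, then
$|g(x)-f(x)|\leq\epsilon$. Hence
\[
\|g-f\|_2^2\leq\epsilon^2+C\sum_aa\,\delta_a .
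\]
The function $g$ is determined by the shape of the tree, the sizes, the integers
$\kappa(t_B)\leq C/\epsilon$, the values at the leaves and the chosen sets. The
set $\mathcal N$ of all such functions satisfies
\[
\ln\card\mathcal N\leq C\epsilon^{-1}\ln(1/\epsilon)
+C\sum_aa^{-1}\delta_a^{-\alpha}.
\]
Put $\zeta=|1-\alpha|/(2\alpha)$. Take
$\delta_a=\epsilon^2a^{-1}(\epsilon/a)^{\zeta}$ if $\alpha<1$, and
$\delta_a=\epsilon^2a^{-1+\zeta}$ if $\alpha>1$. Then $\delta_a\leq1$ and all
the sums are geometric. We get $\sum a\delta_a\leq C\epsilon^2$, while
$\sum a^{-1}\delta_a^{-\alpha}$ is at most $C\epsilon^{-1-\alpha}$ in the first
case and $C\epsilon^{-2\alpha}$ in the second.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{ThMinimax}.} Lemma \ref{LemLower} gives
the lower bound $cn^{-1/(1+\alpha)}$ for $J=2$, and the lower bound
$cn^{-2/(3+\alpha)}$ for $J=\lfloor n^{1/(3+\alpha)}\rfloor$.

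For the upper bound, let $\widetilde f$ be the least squares estimator over
$\mathcal N$. Given the design, its risk is at most
$C\min_{g\in\mathcal N}\|g-f\|_n^2+Cn^{-1}\ln(2\card\mathcal N)$; this is the
standard bound for a finite list, see e.g.\ \citep{Ma}. Averaging over the design
and using Lemma \ref{LemEntropy}, we get
$C\epsilon^2+Cn^{-1}\epsilon^{-\max(1+\alpha,2\alpha)}$. The choice
$\epsilon^2=n^{-\vartheta}$ completes the proof.

\subsection{Proof of Theorem \ref{ThPrice}}

The images of $\F$ with at most $J$ grey levels belong to $\F_J$, so the lower
bound follows from Lemma \ref{LemLower}.

Let $f\in\F_J$. In the classes (A) and (B), the function $m(t)$ in (\ref{bint})
is a constant of order $M$. Apply (\ref{oracle}) with $g=f$, using the second
term of the minimum. By (\ref{Rprop}), (\ref{bint}) and (\ref{jensen}),
\[
\E\|\hf-f\|_n^2\leq C(\ln n)^2
\Big(\frac{MJ}{n}+n^{-1/2}M^{-\frac{1-\alpha}{2\alpha}}\Big).
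\]
Since $J^2\leq n$, we can choose $j_0\geq0$ so that $M$ is of order
$(n/J^2)^{\alpha/(1+\alpha)}$. Both terms in the bracket are then of order
$(J^{1-\alpha}/n)^{1/(1+\alpha)}$. This proves Theorem \ref{ThPrice}.

\section{Conclusion}

We have studied a filter whose errors average out along its own level lines.
The main findings are the following.

\begin{enumerate}
\item The risk bound of the optimal weights oracle can be matched in polynomial
time, within a factor $Cm\ln^2n$, on every image whose level sets are described
exactly by $m$ cells.

\item Under a random design, regularity of the level lines alone gives the
minimax rate $n^{-2s/(3s+1)}$ in the plane for $s>1$. Bounded total curvature
gives $n^{-4/7}$.

\item With windows satisfying (\ref{rich}), the filter attains these rates, and
the rate of quasi-concave regression in every fixed dimension, up to logarithmic
factors. It does so without optimizing over shapes.

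\item We have not removed the logarithms in polynomial time, nor found the exact
order of the minimax risk when $\alpha=1$. A practical implementation would need
a much smaller family of windows.
\end{enumerate}

\end{document}
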